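# Values Are Cheap, Indices Are Not: Three-Server Secure Aggregation with Sublinear Server Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning compresses client updates by quantizing their values and by keeping only a few coordinates. Secure aggregation tends to undo both savings: either the uploads grow, or the servers exchange messages for every client. We study when this can be avoided with three non-colluding servers and $n$ clients, each of which sends one message to each server.

For values, the upload need not grow with $n$. Vectors of $b$-bit integers can be summed exactly, with perfect privacy against one semi-honest server and at most $2b+6$ expected upload bits per coordinate. The servers exchange $O(b+\log n)$ bits per coordinate in total. For counting with perfectly private fixed-length messages and server communication $n^{1-\Omega(1)}$, the optimal message length is $\log\log n\pm O(1)$ bits.

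For indices, server interaction does not avoid private information retrieval (PIR). Suppose that unit vectors of dimension $d$ are encoded with $U$ expected bits and summed exactly. If the servers exchange fewer than $n/(d2^U)^{C}-2$ bits, for an absolute constant $C$, then the encoding is the query algorithm of a three-server PIR scheme with constant-size answers. This restricts protocols when $n$ exceeds a fixed polynomial in $d2^U$.

Both lower bounds extend to noisy sums. They follow from an XOR lemma for three parties with arbitrarily correlated inputs, whose rate is polynomial in the parameters of the game.

## 1 Introduction

In federated learning (FL), many clients send high-dimensional updates to be summed. Client bandwidth is scarce, so updates are quantized to a few bits per value, or sparsified to their $k$ largest coordinates. Both the values and their indices are sensitive. A common protection is to secret-share them among non-colluding servers.

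This protection is at odds with compression. In Prio [9], a client sends additive shares of a dense vector, modulo a number large enough to hold the sum of all $n$ inputs. The servers then add locally and hardly communicate. The client pays for all $d$ coordinates, and for $\log n$ extra bits in each.

Other systems keep the upload short and move the cost to the servers. Prio+ [1] removes the extra bits by converting each client's shares interactively. Clover, by Xu, Zheng and Hua [23], accepts top-$k$ updates with an upload of $O(k)$ field elements. Its three servers then exchange $O(d)$ elements per client.

We ask whether short uploads force the servers to communicate in proportion to the number of clients. In the three-server model of Clover, values and indices behave differently.

Our contributions are as follows.

- **Uploads that do not grow with $n$ (Theorem 3).** A $b$-bit value can be shared over the integers, with perfect privacy against each single server, in $2b+6$ expected bits. The servers do no per-client communication. The construction adapts a known coupling of random variables with infinite means [20, 21].
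- **A sharp bound for fixed-length uploads (Theorem 5).** Suppose a perfectly private encoding of a bit uses $S$ symbols in total. Then counting to within error $E$ needs at least $n/(2^{O(S)}(E+1)^2)-2$ bits of server communication. Together with Theorem 3, this fixes the message length for exact counting with communication $n^{1-\Omega(1)}$ at $\log\log n\pm O(1)$.
- **A PIR barrier for indices (Theorem 6).** Suppose perfectly private uploads of $O(\log d)$ bits allowed unit vectors to be summed exactly with server communication $\mathrm{poly}(d)\,n^{1-\Omega(1)}$ for all $n$. Then three-query locally decodable codes of polynomial length would exist. With at most $(3-\Omega(1))\log d$ bits per message, we obtain an unconditional bound of $n/\mathrm{poly}(d)-2$.
- **An XOR lemma with a polynomial rate (Theorem 4).** If a function of three correlated inputs is far from a sum of local functions, then the bias of its $n$-fold sum decays exponentially. The rate is polynomial in this distance, the inverse support size and the smallest probability. No connectivity assumption is needed.

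The lower bounds allow nonlinear encodings, any number of rounds, unbounded computation and arbitrary correlated randomness among the servers.

## 2 Related Work

**Aggregation of compressed updates.** Secure sorting [3] reduces the server cost of sparse aggregation to nearly linear in $nk+d$, which still grows with $n$. Distributed point functions (DPFs) [12] and their block-sparse variants [4] need no per-client interaction, but use pseudorandom generators and longer keys. Information-theoretic DPFs [7] are built from PIR and imply PIR. That implication uses their additive reconstruction rule. Theorem 6 derives an approximate rule of this kind from an arbitrary interactive protocol.

**Sums without means.** Simons [21] showed that the expectation of a sum of two random variables, when it exists, is determined by their marginals, and that this fails for three. The dyadic coupling in Section 5 is an example of this phenomenon that we recall from Puccetti, Rigo, Wang and Wang [20]. The coupling is not ours. We have not seen it used for secure aggregation, and Theorem 5 shows that its alphabet size is optimal up to a constant factor.

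**XOR lemmas.** Bhangale, Braverman, Khot, Liu and Minzer [6, Theorem 2] proved exponential decay for three parties when the input distribution is pairwise connected. This excludes replicated secret sharing, where two servers hold a common share. Zhao, Wang and Huang [24] proved exponential decay of the entangled bias of every three-player XOR game without a perfect entangled strategy. Combined with Watts and Helton [22], this gives a qualitative form of Theorem 4 for Boolean phases.

These results are stated with a rate that depends on the game in an unspecified way. That does not suffice here, because encodings may depend on $n$ and $d$. What is new in Theorem 4, to our knowledge, is the polynomial rate for all supports and all phases. Both the sharp $\log\log n$ bound and the PIR reduction for polynomially many clients depend on it.

**Techniques.** Repeated Cauchy–Schwarz along reflections appears in work of Conlon and Lee [10] and Hązła, Holenstein and Rao [16]. Related cloning arguments underlie recent parallel repetition theorems [8, 25]. Random restriction is used as in [6]. The role of commutators for three players was identified in [22]. Appendix B is a transference argument in the style of Håstad [15] and Banaszczyk [5].

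## 3 Background

Logarithms are to base 2. Let $\mathbb T=\mathbb R/\mathbb Z$, let $\|t\|$ be the distance from $t$ to the nearest integer, and let $e(t)=e^{2\pi it}$.

### 3.1 Games and Bias

A *game* consists of a finite set $\Omega$ with a distribution $\mu$, a *phase* $\theta:\Omega\to\mathbb T$, and maps $\pi_1,\dots,\pi_r$ on $\Omega$. These maps are the *views* of the $r$ players. Define

$$
\beta_n=\sup_{|F_j|\le1}\Big|\,\mathbb E_{y\sim\mu^n}\; e\Big(\sum_{i=1}^n\theta(y_i)\Big)\prod_{j=1}^r F_j\big(\pi_j(y_1),\dots,\pi_j(y_n)\big)\Big|,
$$

where the $F_j$ are complex-valued. The game *has rate* $\rho\in[0,1]$ if $\beta_n\le(1-\rho)^n$ for all $n$.

A function is *additive* if it has the form $\sum_j g_j\circ\pi_j$, with each $g_j$ taking values in $\mathbb T$. A vector $\nu\in\mathbb Z^\Omega$ is *balanced* if its entries sum to zero on every fiber of every $\pi_j$. Write $\theta(\nu)=\sum_y\nu(y)\theta(y)$.

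**Lemma 1 (Restriction).** *If $\mu\ge\alpha\mu'$ and the game with distribution $\mu'$ has rate $\rho$, then the game with distribution $\mu$ has rate $\alpha\rho$.*

*Proof.* Draw each coordinate from $\mu'$ with probability $\alpha$, and from the residual distribution otherwise. Fix the residual coordinates. This gives $\beta_n\le\mathbb E(1-\rho)^{\mathrm{Bin}(n,\alpha)}=(1-\alpha\rho)^n$. ∎

**Lemma 2 (Protocols give bias).** *Suppose the players receive their views of $y\sim\mu^n$, communicate at most $c$ bits, and output $o_1,\dots,o_r\in\mathbb T$. They may use correlated randomness independent of $y$. If*

$$\Big\|\sum_jo_j-\sum_i\theta(y_i)\Big\|\le \tfrac1{20}$$

*with probability at least $3/4$, then $\beta_n\ge2^{-c-2}$. In particular, rate $\rho$ implies $c+2\ge\rho n$.*

*Proof.* The real part of $\mathbb E\,e(\sum_i\theta(y_i)-\sum_jo_j)$ is at least $\frac34\cos(\pi/10)-\frac14>\frac14$. Fix the randomness so that this still holds. The inputs that produce a given transcript form a product set in the players' views. On that set, $o_j$ depends only on view $j$. Each of the at most $2^c$ transcripts therefore contributes at most $\beta_n$. ∎

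### 3.2 Private Information Retrieval

In three-server PIR, each server holds a database $D\in\{0,1\}^d$. A user with index $l$ sends one query to each server and recovers $D_l$ from the answers. The distribution of each query is independent of $l$.

With constant-size answers, such schemes correspond to three-query locally decodable codes (LDCs) [13, 17]. Matching-vector codes give queries of $d^{o(1)}$ bits [11]. To our knowledge, no scheme with queries of $O(\log d)$ bits is known.

We use the following bound of Alrabiah, Guruswami, Kothari and Manohar [2, Theorems 1 and A.2]. A three-query LDC for $d$-bit messages, with constant alphabet size, constant error fraction and constant decoding advantage, has length at least $d^3/\mathrm{polylog}(d)$.

## 4 Problem Statement

### 4.1 System Model

There are $n$ clients and three servers $\mathcal S_1,\mathcal S_2,\mathcal S_3$. An *encoding* assigns to each input $x$ a distribution $\mu_x$ on a finite set $\Sigma_1\times\Sigma_2\times\Sigma_3$. A client with input $x$ samples $(y_1,y_2,y_3)\sim\mu_x$ and sends $y_j$ to $\mathcal S_j$ over a private channel. All clients use the same encoding, with independent coins. The encoding may depend on $n$ and $d$.

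The encoding has *upload* $U\ge1$ if, under prefix-free codes, the expected total length of the three messages is at most $U$ for every input. Each $\mu_x$ then has entropy at most $U$.

The servers exchange at most $c$ bits in total, and each outputs a vector. For every choice of inputs, we require one of the following with probability at least $3/4$.

- **Modular aggregation.** The outputs add up to $\sum_ix_i$ in $\mathbb Z_p^d$, for some $p\ge2$. In this case we set $E=0$.
- **Aggregation with error $E$.** The outputs add up, over the reals, to within $\ell_1$-distance $E$ of $\sum_ix_i$.

Both cases include protocols in which one server outputs the result and the others output zero. The second covers sums released with differential privacy noise.

### 4.2 Threat Model and Security Guarantees

An encoding is *private* if each of the three marginals of $\mu_x$ is independent of $x$. Our construction is perfectly secure against one semi-honest server, which learns only the sum. It does not check the integrity of servers or clients.

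Our lower bounds assume at most that the encoding is private. They place no security requirement on the server protocol, so they also apply to maliciously secure systems.

## 5 Aggregating Values with Uploads Independent of $n$

### 5.1 Design Rationale

Additive shares need $\log n$ extra bits because the modulus must exceed the sum. Shares over the integers would avoid this. Bounded integer shares cannot be private, since the secret is the sum of their three expectations.

This obstruction disappears when the expectations are infinite. A share that equals $2^z$ with probability $2^{-z-1}$ has infinite mean, yet its exponent takes only two bits on average.

| Approach | Upload per coordinate | Upload with seeds | Total server communication per coordinate |
|---|---|---|---|
| Additive shares in a large ring | $2(b+\lceil\log n\rceil)$ | $b+\lceil\log n\rceil$ | $O(b+\log n)$ |
| Short shares with conversion | $2b$ | $b$ | at least linear in $n$ |
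| Theorem 3 (expected upload) | $2b+6$ | $b+4$ | $O(b+\log n)$ |

*Table 1. Costs in bits for $b$-bit values. Seeds give computational privacy. The first two approaches also work with two servers.*

### 5.2 Detailed Construction

**Sharing a bit.** Draw an integer $Z\ge0$ with $\Pr[Z=z]=2^{-z-1}$.

- To share $0$, use $(2^Z,\;2^Z,\;-2^{Z+1})$.
- To share $1$, use $(1,\;2^{Z+1},\;-2^{Z+1})$ or $(2^{Z+1},\;1,\;-2^{Z+1})$, each with probability $1/2$.

The first two servers receive the exponents of their shares, and the third receives $Z$. A number $z$ is sent in unary, using $z+1$ bits.

**Sharing a value $x\in\{0,\dots,2^b-1\}$.** Draw $u$ uniformly from the same range and put $v=(x-u)\bmod2^b$. Share the carry bit $(u+v-x)/2^b$ as $(s_1,s_2,s_3)$, using fresh coins. Also send $u$ to $\mathcal S_1$ and $v$ to $\mathcal S_2$. The servers' integer shares of $x$ are

$$u-2^bs_1,\qquad v-2^bs_2,\qquad -2^bs_3.$$

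**Aggregation.** Let $s=\lceil\log(n+1)\rceil$. Each server adds its shares modulo $2^{b+s}$. Exponents of at least $s$ contribute zero, so the client replaces them by $s$. The servers mask their totals with a fresh uniform sharing of zero and open them. Coordinates are treated independently.

**Theorem 3.** *This protocol sums $n$ vectors in $\{0,\dots,2^b-1\}^d$ exactly, with perfect security against one semi-honest server. The expected upload is at most $(2b+6)d$ bits, and the servers exchange $O(d(b+\log n))$ bits. Bits can be counted with expected upload at most 6, using alphabets of size $\lceil\log(n+1)\rceil+1$.*

*Proof.* The three shares of a bit add up to that bit. The third share does not depend on the bit. When the bit is $1$, the first share equals $1$ with probability $1/2$, and equals $2^z$ with probability $\frac12\cdot2^{-z}$ for $z\ge1$. This is the law of $2^Z$, which is also its law when the bit is $0$. The second share is symmetric. Each of the three messages has expected length at most 2.

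Each single share of the carry is therefore independent of $(u,v)$. Each of $u$ and $v$ is uniform, so the encoding of $x$ is private. Capping an exponent is a function of one message and preserves privacy.

The sum is below $2^{b+s}$, so it is recovered exactly. Given one server's view before the opening, the other two masked totals are uniform subject to the total. The opening thus reveals only the sum. For counting, use the bit sharing directly, modulo $2^s$. ∎

**Remarks.** The messages to $\mathcal S_3$ and the masks $u$ are sampled independently of the input. They can be expanded from two seeds, which leaves $b+4$ bits per coordinate, or 4 bits for counting.

For vectors, message lengths can be fixed at little cost. The $d$ exponents sent to one server exceed $2d+O(\sqrt{d\kappa}+\kappa)$ bits with probability at most $2^{-\kappa}$. Padding or truncating to this length keeps the encoding private. It introduces a failure probability of at most $3n2^{-\kappa}$.

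## 6 Theoretical Analysis of Server Communication

### 6.1 An XOR Lemma with a Polynomial Rate

**Theorem 4.** *There are absolute constants $c_0,c_1>0$ with the following property. Consider a three-player game, and a set $\Omega_0\subseteq\Omega$ each of whose elements has probability at least $\eta$.*

*(a) If $\nu\ne0$ is balanced and supported on $\Omega_0$, with $\|\nu\|_1=2L$, then the game has rate*

$$c_0\,\eta\,\|\theta(\nu)\|^2/L^{20}.$$

*(b) If every additive function $a$ satisfies $\max_{y\in\Omega_0}\|\theta(y)-a(y)\|\ge\delta>0$, then the game has rate*

$$c_1\,\eta\,\delta^{80}/|\Omega_0|^{60}.$$

Appendices A and B contain the proof. We have not optimized the exponents.

There is a simple converse. If $\theta$ is everywhere within $\delta\le1/4$ of an additive function, then product strategies give $\beta_n\ge\cos(2\pi\delta)^n$. So the distance from additivity determines the rate up to a polynomial in the parameters above.

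### 6.2 Fixed-Length Uploads for Counting

**Theorem 5.** *There is an absolute constant $C$ with the following property. Suppose a private encoding of a bit has $S=|\Sigma_1|+|\Sigma_2|+|\Sigma_3|$. Then every protocol that aggregates it with error $E$ satisfies*

$$c+2\ \ge\ \frac{n}{2^{CS}(E+1)^2}.$$

*Consequently, fix $\gamma\in(0,1)$ and consider exact counting with $c\le n^{1-\gamma}$. Over private encodings, the least possible value of $\max_j\log|\Sigma_j|$ is $\log\log n\pm O_\gamma(1)$.*

*Proof.* Let $\Omega$ consist of the pairs $(x,y)$, where $x$ is a uniform bit and $y\sim\mu_x$. Player $j$ sees $y_j$. Put $f(x,y)=x$ and $\tau=1/(16S^32^S)$. Let $\Omega_0$ contain the pairs with $\mu_x(y)\ge\tau$.

Let $A$ be the incidence matrix between $\Omega_0$ and the $S$ symbols. Each row has three ones. By Hadamard's inequality, every minor of $(A\mid f)$ has absolute value at most $2^S$.

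Choose a largest nonsingular square submatrix of $A$. Solve $Ag=f$ over the reals on its rows, setting the variables outside its columns to zero. By Cramer's rule, $\|g\|_\infty\le2^S$. Put $G(y)=g(y_1)+g(y_2)+g(y_3)$.

Suppose that $G(y)=x$ on all of $\Omega_0$. For either $x$, the remaining triples have total probability at most $S^3\tau$. Hence

$$|\mathbb E_{\mu_x}G-x|\le S^3\tau\cdot4\cdot2^S=\tfrac14.$$

Privacy gives $\mathbb E_{\mu_0}G=\mathbb E_{\mu_1}G$, which is a contradiction.

So some row of $A$ violates its equation. Express that row through the chosen rows and clear denominators by Cramer's rule. This gives a balanced integer vector $\nu$ with $f(\nu)\ne0$. It has at most $S+1$ nonzero entries, each of absolute value at most $2^S$. Thus $L\le4^S$ and $1\le|f(\nu)|\le L$.

Set $t=1/(20\cdot4^S(E+1))$ and $\theta=tf$. Then $\|\theta(\nu)\|\ge t$. Theorem 4(a), with $\eta=\tau/2$, gives rate $2^{-CS}(E+1)^{-2}$. The servers' outputs, multiplied by $t$, satisfy Lemma 2. This proves the inequality.

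If $E=0$ and $c\le n^{1-\gamma}$, it follows that $S=\Omega(\gamma\log n)$ for large $n$. Theorem 3 gives the matching upper bound. ∎

### 6.3 Hiding Indices Requires PIR

**Theorem 6.** *There is an absolute constant $C$ with the following property. Suppose an encoding of the unit vectors $e_1,\dots,e_d$ has upload $U$. Suppose it admits modular aggregation, or aggregation with error $E$, with*

$$c+2<\frac{n}{\big(d\,2^U(E+2)\big)^C}.$$

*Then for every $D\in\{0,1\}^d$ there are answer functions on $\Sigma_1,\Sigma_2,\Sigma_3$, with outputs of $O(\log(E+2))$ bits, that satisfy the following. For every $l$, a fixed rule applied to the three answers to $y\sim\mu_{e_l}$ returns $D_l$ with probability at least $0.99$. If the encoding is private, this is a three-server PIR scheme.*

*Proof.* Let $\Omega$ consist of the pairs $(l,y)$, where $l$ is uniform and $y\sim\mu_{e_l}$. Let $\Omega_0$ contain those with $\mu_{e_l}(y)\ge2^{-100U}$. Then $|\Omega_0|\le d2^{100U}$, and we may take $\eta=2^{-100U}/d$. Markov's inequality, applied to $\log(1/\mu_{e_l}(y))$, shows that for each $l$ the pair lies in $\Omega_0$ with probability at least $0.99$.

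Put $t=\lfloor p/2\rfloor/p$ in the modular case, and $t=1/(20(E+1))$ otherwise. Fix $D$ and set $\theta(l,y)=tD_l$. Each server takes the inner product of its output with $tD$. The results satisfy Lemma 2.

Apply Theorem 4(b) with $\delta=t/8$. For a large enough $C$, its conclusion would contradict the bound on $c$. Hence there are $g_j:\Sigma_j\to\mathbb T$ such that

$$\|g_1(y_1)+g_2(y_2)+g_3(y_3)-tD_l\|<t/8\quad\text{on }\Omega_0.$$

Server $j$ answers with $g_j(y_j)$, rounded to the nearest multiple of $1/\lceil8/t\rceil$. On $\Omega_0$, the sum of the answers is within $t/8+3t/16<t/2$ of $tD_l$. The user decides whether this sum is closer to $0$ or to $t$. ∎

The theorem applies to any sparse aggregation scheme that accepts unit vectors. It also applies to $m$ servers if the encoding is private against coalitions of $\lceil m/3\rceil$ servers: split the servers into three such coalitions.

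Conversely, suppose a PIR scheme always recovers $D_l$ as the XOR of three answer bits. Evaluating it on the $d$ unit databases gives additive shares of $e_l$. This yields aggregation modulo 2 with no server communication.

**Corollary 7.** *Fix $\gamma>0$. Consider private encodings of unit vectors with fixed-length messages, and exact integer or modular aggregation.*

*(a) Suppose that, for all $n$ and $d$, messages of $O(\log d)$ bits allow $c\le\mathrm{poly}(d)\,n^{1-\gamma}$. Then there are three-query LDCs of polynomial length over a constant alphabet.*

*(b) If each message has at most $(3-\gamma)\log d$ bits and $d$ is large enough, then $c+2\ge n/d^{O(1)}$.*

*Proof.* Suppose Theorem 6 applies, and let $M=\max_j|\Sigma_j|$. Form a codeword by listing the answer to each query $a\in\Sigma_j$ exactly $\lceil M\Pr[y_j=a]\rceil$ times. Its length is at most $6M$.

The decoder samples the three queries and reads a random copy of each answer. By privacy, every position is read with probability at most $1/M$, for every index $l$. Corrupting a $0.01$ fraction of the codeword therefore adds at most $0.06$ to the error.

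For (a), take $n$ to be a sufficiently large power of $d$. For (b), length $6d^{3-\gamma}$ contradicts the bound in Section 3.2, so the hypothesis of Theorem 6 must fail. ∎

### 6.4 The Encoding of Clover

For a specific encoding, a direct argument can give a much larger bound. Clover gives the three servers the pairs $(\sigma_0,\sigma_1)$, $(\sigma_1,P)$ and $(\sigma_0,P)$. Here $\sigma_0,\sigma_1$ are permutations of the coordinates, and $P$ is a list of $k$ positions. The composition $\sigma_0\sigma_1P$ lists the client's indices in increasing order. We model the permutations as uniformly random, whereas Clover expands them from seeds.

**Proposition 8.** *For this encoding, with $k\mid d$, modular aggregation requires*

$$c+2\ge\frac{nk}{8}\log\frac{d}{7k}.$$

*Proof.* This is an instance of the discrepancy method of Babai, Nisan and Szegedy [18]. Divide the coordinates into $k$ consecutive blocks of size $R=d/k$. Give the servers the pairs $(a,a')$, $(a',a'')$ and $(a,a'')$, where $a,a',a''$ are uniform in $\mathbb Z_R^k$.

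Let $T_a$ shift each block $i$ cyclically by $a_i$. With public uniform permutations $\phi,\psi$, set

$$\sigma_0=T_a\phi,\qquad\sigma_1=\phi^{-1}T_{a'}\psi,\qquad P(i)=\psi^{-1}(\text{position }a''_i\text{ of block }i).$$

This is a correctly distributed encoding of the positions $a_i+a_i'+a_i''$. Take all nonzero values to be 1, so that their shares are input-independent randomness. Do this independently for every client.

For any $D:\mathbb Z_R\to\mathbb Z_p$, Lemma 2 now applies to $nk$ copies of the phase $D(a_i+a'_i+a''_i)/p$. Three applications of Cauchy–Schwarz bound the bias by $\|e(D/p)\|_{U^3}^{nk}$, where $U^3$ is the Gowers norm [14].

For uniform $D$, a cube contributes zero to $\mathbb E_D\|e(D/p)\|_{U^3}^8$ unless its first vertex equals one of the other seven. So this expectation is at most $7/R$. For some $D$, we get $2^{-c-2}\le(7/R)^{nk/8}$. ∎

## 7 Conclusion and Discussion

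With three servers, quantized values can be aggregated with a constant additive overhead over their short shares, and with no per-client server traffic. For hidden indices and sufficiently many clients, sublinear server traffic is possible only if the upload already is a PIR query.

The general lower bounds have two limits. First, Theorem 6 needs $n$ to exceed a large polynomial in $d2^U$. It does not constrain typical deployments with large $k$, or DPFs with cryptographic key lengths. Second, it is a reduction, so its unconditional content is limited by known LDC bounds. Proposition 8 has neither limit, but concerns one encoding.

Two questions remain open here. One is whether the dependence on $U$ in Theorem 6 can be made polynomial. The other is whether a similar reduction holds when privacy is required against fewer than a third of the servers. The proof below is two-dimensional and uses exactly three parties.

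## References

[1] S. Addanki, K. Garbe, E. Jaffe, R. Ostrovsky, A. Polychroniadou. Prio+: Privacy preserving aggregate statistics via Boolean shares. SCN 2022.

[2] O. Alrabiah, V. Guruswami, P. Kothari, P. Manohar. A near-cubic lower bound for 3-query locally decodable codes from semirandom CSP refutation. arXiv:2308.15403.

[3] G. Asharov et al. Efficient secure three-party sorting with applications to data analysis and heavy hitters. CCS 2022.

[4] H. Asi, V. Feldman, H. Keller, G. Rothblum, K. Talwar. PREAMBLE: Private and efficient aggregation via block sparse vectors. arXiv:2503.11897.

[5] W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. Math. Ann., 1993.

[6] A. Bhangale, M. Braverman, S. Khot, Y. P. Liu, D. Minzer. Parallel repetition for 3-player XOR games. arXiv:2408.09352.

[7] E. Boyle, N. Gilboa, Y. Ishai, V. Kolobov. Information-theoretic distributed point functions. ITC 2022.

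[8] M. Braverman, D. Minzer. Parallel repetition for k-player XOR games. arXiv:2610.30455.

[9] H. Corrigan-Gibbs, D. Boneh. Prio: Private, robust, and scalable computation of aggregate statistics. NSDI 2017.

[10] D. Conlon, J. Lee. Finite reflection groups and graph norms. Adv. Math., 2017.

[11] K. Efremenko. 3-query locally decodable codes of subexponential length. STOC 2009.

[12] N. Gilboa, Y. Ishai. Distributed point functions and their applications. EUROCRYPT 2014.

[13] O. Goldreich, H. Karloff, L. Schulman, L. Trevisan. Lower bounds for linear locally decodable codes and private information retrieval. CCC 2002.

[14] W. T. Gowers. A new proof of Szemerédi's theorem. GAFA, 2001.

[15] J. Håstad. Dual vectors and lower bounds for the nearest lattice point problem. Combinatorica, 1988.

[16] J. Hązła, T. Holenstein, A. Rao. Forbidden subgraph bounds for parallel repetition and the density Hales–Jewett theorem. Preprint, 2016.

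[17] J. Katz, L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. STOC 2000.

[18] L. Babai, N. Nisan, M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. JCSS, 1992.

[19] N. Aronszajn, P. Panitchpakdi. Extension of uniformly continuous transformations and hyperconvex metric spaces. Pacific J. Math., 1956.

[20] G. Puccetti, P. Rigo, B. Wang, R. Wang. Centers of probability measures without the mean. J. Theoret. Probab., 2019.

[21] G. Simons. An unexpected expectation. Ann. Probab., 1977.

[22] A. Bene Watts, J. W. Helton. 3XOR games with perfect commuting operator strategies have perfect tensor product strategies and are decidable in polynomial time. arXiv:2010.16290.

[23] S. Xu, Y. Zheng, Z. Hua. Harnessing sparsification in federated learning: A secure, efficient, and differentially private realization. CCS 2025. arXiv:2511.07123.

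[24] Y. Zhao, Y. Wang, M. Huang. Exponential decay of the entangled bias of three-player XOR games. arXiv:2612.50019.

[25] Exponential parallel repetition for all multiplayer games: An exposition. arXiv:2612.19512.

## A Proof of Theorem 4(a)

We place copies of the game on the triangles of a square grid. Folding the square reduces the theorem to a bound for players on its boundary. We then split the boundary between two parties, and construct a short cycle of their inputs whose total phase is $\pm\theta(\nu)$.

### A.1 Folding a Square

Let $N\ge2$ be a power of two. Give each grid point $(x,y)\in\{0,\dots,N\}^2$ a *type*:

- type 1 if $x$ is odd and $y$ is even;
- type 2 if $x$ is even and $y$ is odd;
- type 3 otherwise.

Cut every unit cell along the diagonal that joins its corners of types 1 and 2. Each triangle then has one corner of each type. The side opposite its type-$j$ corner has *color* $j$. The *sign* of a triangle is the orientation of its corners in the order $1,2,3$. Triangles that share a side have opposite signs.

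A *labeling* $Y$ of a union of triangles assigns an element of $\Omega_0$ to each triangle. It must give the same view $\pi_j$ to any two triangles that share a side of color $j$. Its phase is

$$\Theta(Y)=\sum_T\mathrm{sign}(T)\,\theta(Y(T)).$$

A boundary side of color $j$ *displays* the view $\pi_j$ of its triangle. A finite list of labelings defines a game: choose a uniform entry, use the phase $\Theta$, and give each boundary side to a separate player.

**Lemma 9.** *If some list of labelings of the square has rate $\rho$, then the original game has rate $\eta\rho/(8N^6)$.*

*Proof.* Suppose a region $Q^*$ consists of a region $Q$ and its mirror image, where the reflection preserves types and triangles. From a list $(Y_i)$ on $Q^*$, form a list $(Y_{i,b})$ on $Q$. Here $Y_{i,0}$ is the restriction of $Y_i$ to $Q$, and $Y_{i,1}$ is the reflected restriction to the other half. Reflection reverses signs, so

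$$\Theta(Y_i)=\Theta(Y_{i,0})-\Theta(Y_{i,1}).$$

Assume that the list $(Y_i)$ has rate $\rho'$. Take any player functions for $n$ copies of the new list. The views on the mirror line depend only on the index vector $\mathbf i$, and not on $\mathbf b$. Let $\Psi(\mathbf i,\mathbf b)$ be the product of the phase factor and the functions of all other sides. By Cauchy–Schwarz, the squared absolute value of the correlation is at most

$$\mathbb E_{\mathbf i,\mathbf b,\mathbf b'}\ \Psi(\mathbf i,\mathbf b)\,\overline{\Psi(\mathbf i,\mathbf b')}.$$

This is a correlation in a game with positions $(i,b,b')$ and one player for each boundary side of $Q^*$. Conditioned on $(b,b')=(0,1)$, that game is the game of $(Y_i)$. Lemma 1 bounds the expression by $(1-\rho'/4)^n$. The new list therefore has rate $\rho'/8$.

Halve the square $2\log N$ times along grid lines, and then once along a diagonal. All these reflections preserve types and triangles. We obtain a list on one triangle with rate $\rho/(8N^6)$.

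Up to conjugation, this is the original game under some distribution $\mu'$ on $\Omega_0$. Since $\mu\ge\eta\mu'$, Lemma 1 completes the proof. ∎

### A.2 The Graph of a Balanced Vector

Let $V_+$ contain $\nu(y)$ copies of each $y$ with $\nu(y)>0$. Define $V_-$ in the same way from $-\nu$. Both sets have $L$ elements. Since $\nu$ is balanced, for each $j$ there is a perfect matching between them that joins elements with the same view $\pi_j$. Give this matching color $j$.

The three matchings form a bipartite multigraph $\Gamma$. Put

$$\varphi=\theta(\nu)=\sum_{v\in V_+}\theta(v)-\sum_{v\in V_-}\theta(v).$$

We may assume that $\Gamma$ is connected. Indeed, some component has parameters $L',\varphi'$ with $\|\varphi'\|/L'\ge\|\varphi\|/L$, and the bound for that component implies the claimed one.

Regard $\Gamma$ as a metric space with edges of length 1, and fix a vertex $o$. For a point $q\in\Gamma$, let $\bar q$ be the nearest vertex. Midpoints are rounded to $V_+$.

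Call a set of points *small* if its diameter is less than $1/2$. If rounding is not constant on a small set, then the set lies in the interior of a single edge. To see this, take two of its points that round differently. They lie inside one edge, with the midpoint weakly between them. A point outside that open edge could be within distance less than $1/2$ of both only if it were that close to both endpoints. This is impossible, since the endpoints are at distance 1.

For a small triple, define a vertex $\lambda(q_1,q_2,q_3)$ as follows. If the three points round to the same vertex, take that vertex. Otherwise they lie inside an edge of some color $j$, and we take $\bar q_j$.

**Lemma 10.** *For every small set there is an index $i$ such that $\lambda(q_1,q_2,q_3)=\bar q_i$ for all triples from the set. If two such triples differ only in entry $j$, then their labels have the same view $\pi_j$. Their labels are equal unless the set lies in the interior of an edge of color $j$.*

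*Proof.* If rounding is constant on the set, all the labels are equal. Otherwise, let $i$ be the color of the edge that contains the set. Changing entry $j\ne i$ has no effect. Changing entry $i$ can only move the label to the other end of this edge, which has the same view $\pi_i$. ∎

### A.3 States

A *state* is a map $h$ from the grid points to $\Gamma$ with two properties:

- horizontal and vertical neighbors are mapped to within distance $1/10$;
- $h=o$ at the origin and on the top and right sides.

A state is *slow* if the first property holds with $1/20$.

Label the triangle with corners $z_1,z_2,z_3$, listed by type, by $\lambda(h(z_1),h(z_2),h(z_3))$. The corners of two adjacent triangles have images of diameter at most $1/5$. By Lemma 10 this is a labeling, and we write $\Theta(h)$ for its phase. A triangle with a corner mapped to $o$ has label $o$. In particular, the top and right sides display constant views.

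The *rim* is the path from $(0,N)$ down to the origin and then to $(N,0)$. Joining the images of consecutive rim points by shortest paths gives a loop in $\Gamma$, based at $o$.

**Lemma 11.** *Suppose a map on the rim equals $o$ at both ends and at the origin, and has steps of length at most $\ell\le1/10$. If its loop is null-homotopic, then it extends to a state with steps of length at most $\ell$.*

*Proof.* Lift the loop to a closed path in the universal cover of $\Gamma$, which is a tree. Map the top and right sides to the base point of the lift. The resulting boundary map is $\ell$-Lipschitz for the $\ell_1$ metric on the grid.

Extend it one point at a time, as in [19]. Each new image must lie in finitely many closed balls, which meet pairwise by the triangle inequality. Pairwise intersecting balls in a tree have a common point. Finally, project back to $\Gamma$. ∎

For points $q,q'$ at distance less than $1/2$, define

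$$
\omega_j(q,q')=\begin{cases}\theta(\bar q')-\theta(\bar q)&\text{if both lie in the interior of one edge of color }j,\\0&\text{otherwise.}\end{cases}
$$

On a small set, $\omega_j(q,q'')=\omega_j(q,q')+\omega_j(q',q'')$. This follows from the same two cases as Lemma 10.

**Lemma 12.** *There are signs $\epsilon_1,\epsilon_2$ and a constant $\Theta_0$ such that every state satisfies*

$$\Theta(h)=\Theta_0+\epsilon_1\sum_{\text{bottom}}\omega_1\big(h(z),h(z')\big)+\epsilon_2\sum_{\text{left}}\omega_2\big(h(z),h(z')\big).$$

*The sums run over consecutive points $z,z'$ in the direction of the rim.*

*Proof.* Group the triangles by their type-3 corner. The corners in each group have a small image.

At an interior point there are four triangles, given by two choices of type-1 corner and two choices of type-2 corner. Changing either choice reverses the sign. By Lemma 10, the label depends on at most one of the two choices. The contributions cancel.

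At a type-3 point on the top or right side, and at the origin, all labels are $o$. These points contribute a constant.

At a point $(2a,0)$ with $0<2a<N$, there are two triangles. They differ only in their type-1 corner. By Lemma 10, they contribute

$$\epsilon_1\,\omega_1\big(h(2a-1,0),\,h(2a+1,0)\big).$$

The sign does not depend on $a$. Additivity splits this term into two rim steps. The first and last steps of the bottom side contribute zero, since each has an endpoint mapped to $o$. The left side is symmetric. ∎

### A.4 A Cycle of Labelings

A *$j$-circuit* is a cycle of $\Gamma$ formed by the two colors other than $j$. Orient it so that its edges of color $j+1 \pmod 3$ run from $V_+$ to $V_-$. There are $r$ circuits in all, where $3\le r\le3L$, and their total length is $6L$. Each edge lies on two circuits, which traverse it in opposite directions.

Divide the rim into $r$ consecutive *blocks*, one for each circuit. Place the blocks of the 2-circuits on the left side, and the others on the bottom. Each block consists of an *A-arc* followed by a *B-arc*. The two arcs meet at a *pivot*, and the pivot of a $j$-circuit is chosen to have type $j$. With a power of two $N=O(L^3)$, every arc can be given at least $400L^2$ steps.

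**Lemma 13.** *There is a cyclic list of labelings $Y_0,\dots,Y_{2\Lambda-1}$, with $\Lambda=O(L)$, such that:*

1. *$Y_{2i}$ and $Y_{2i+1}$ display the same views on the B-arcs;*
2. *$Y_{2i+1}$ and $Y_{2i+2}$ display the same views on the A-arcs;*
3. *all the labelings display the same views on the top and right sides;*
4. *$\sum_i\big(\Theta(Y_{2i+1})-\Theta(Y_{2i})\big)=\pm\varphi$.*

*Proof.* We use states that map every block endpoint to $o$, and every pivot into its circuit. There are three kinds of steps.

- An *A-move* passes to a state that agrees with the current one on all B-arcs, including their endpoints.
- A *B-move* is defined symmetrically.
- A *slide* starts from a slow state and advances the image of one pivot by $1/20$ along its circuit.

By Lemma 10, an A-move preserves the views displayed on B-arcs, and a B-move preserves those on A-arcs. A slide changes no label, because a $j$-circuit avoids the interior of every edge of color $j$.

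*Coordinates.* Fix a spanning tree of $\Gamma$. The group $\pi_1(\Gamma,o)$ is free on the $L+1$ edges outside the tree, and each generator has a loop of length at most $4L$. Choose a vertex on circuit $i$, and let $\tau_i$ be the tree path to it from $o$.

When pivot $i$ rests at this vertex, its two arcs have homotopy classes $a_i\tau_i$ and $\tau_i^{-1}b_i$, with $a_i,b_i\in\pi_1(\Gamma,o)$. The rim is null-homotopic exactly when

$$a_1b_1a_2b_2\cdots a_rb_r=1.\tag{1}$$

All words below have length at most $4L$. So all paths used have length at most $20L^2$, and fit on an arc with steps of at most $1/20$. By Lemma 11, one A-move can replace all the $a_i$ by any such words that satisfy (1). The same holds for B-moves and the $b_i$.

*Winding.* Start from a slow state with all $a_i=b_i=1$. Move each pivot once around its circuit by slides. After each slide, make an A-move and a B-move that keep the homotopy classes of the arcs and restore slowness. This takes $O(L)$ steps.

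At the end, $a_i=\xi_i$ and $b_i=\xi_i^{-1}$, where $\xi_i$ is circuit $i$ based at $o$ through $\tau_i$. Let $w=\xi_1\cdots\xi_r$. Each edge is traversed once in each direction. Hence $w$ has length at most $2L+2\le4L$, and every generator has exponent sum zero in $w$.

A B-move followed by an A-move now gives

$$a=(w,1,\dots,1),\qquad b=(1,\dots,1,w^{-1}).\tag{2}$$

*Unwinding.* Suppose that $w\ne1$. Some letter occurs in the reduced word $w$ together with its inverse. Write $w=XYZ$, where the last letter of $X$ is the inverse of the first letter of $Z$. Make the following moves. Entries not shown are 1.

| Move | $(a_1,a_2,a_3)$ | $b_2$ | $b_r$ |
|---|---|---|---|
| start | $(XYZ,1,1)$ | $1$ | $(XYZ)^{-1}$ |
| A | $(X,Y,Z)$ | $1$ | $(XYZ)^{-1}$ |
| B | $(X,Y,Z)$ | $Y^{-1}$ | $(XZ)^{-1}$ |
| A | $(X,ZY,1)$ | $Y^{-1}$ | $(XZ)^{-1}$ |
| B | $(X,ZY,1)$ | $1$ | $(XZY)^{-1}$ |
| A | $(XZY,1,1)$ | $1$ | $(XZY)^{-1}$ |

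Every row satisfies (1). The last row has the form (2), with a reduced word that is shorter by at least two letters. Its exponent sums are still zero. After $O(L)$ moves, all the words are trivial. One more A-move and one more B-move restore the initial state exactly.

*Total phase.* By Lemma 12, $\Theta=\Theta_0+\Theta_A+\Theta_B$, where $\Theta_A$ and $\Theta_B$ collect the terms on A-arcs and B-arcs. An A-move fixes $\Theta_B$, and a B-move fixes $\Theta_A$. The sequence of states is closed, so

$$\sum_{\text{A-moves}}\Delta\Theta=\sum_{\text{A-moves}}\Delta\Theta_A=-\sum_{\text{slides}}\Delta\Theta_A.$$

A slide from $q$ to $q'$ changes $\Theta_A$ by $\epsilon_1\omega_1(q,q')$ on the bottom, and by $\epsilon_2\omega_2(q,q')$ on the left.

The 2-circuits contribute zero, since their pivots are on the left and they avoid color 2. The 1-circuits contribute zero, since their pivots are on the bottom and they avoid color 1. The 3-circuits together traverse every edge of color 1 once, from $V_+$ to $V_-$. They contribute $-\epsilon_1\varphi$.

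The A-moves therefore change $\Theta$ by $\epsilon_1\varphi$ in total. Pass to the labelings, omit the slides, and insert trivial moves so that A-moves and B-moves alternate. ∎

### A.5 Completing the Proof

Consider the game of the list in Lemma 13. Merge the players on A-arcs into one party, and those on B-arcs into another. The constant views on the other two sides play no role.

The first party's view is determined by the pair $\{2i-1,2i\}$ that contains the index. The second party's view is determined by the pair $\{2i,2i+1\}$ that contains it. Every $n$-fold correlation therefore has the form

$$\Lambda^{-n}F^{\mathsf T}M^{\otimes n}G,\qquad M=\tfrac12(W_0+W_1),$$

where the entries of $F$ and $G$ have modulus at most 1. Here $W_0$ is diagonal with entries $e(\Theta(Y_{2i}))$. The matrix $W_1$ sends basis vector $i$ to $e(\Theta(Y_{2i+1}))$ times basis vector $i+1$, modulo $\Lambda$. It follows that $\beta_n\le\|M\|_{\mathrm{op}}^n$.

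The matrix $W_0^{-1}W_1$ is unitary, and its $\Lambda$-th power is $e(\pm\varphi)I$. Each of its eigenvalues is thus $e(s)$ with $\|s\|\ge\|\varphi\|/\Lambda$. Since $\cos(\pi t)\le1-4t^2$ on $[0,1/2]$,

$$\|M\|_{\mathrm{op}}\le\cos\big(\pi\|\varphi\|/\Lambda\big)\le1-4\|\varphi\|^2/\Lambda^2.$$

By Lemma 9, the original game has rate $\eta\|\varphi\|^2/(2\Lambda^2N^6)$. With $\Lambda=O(L)$ and $N=O(L^3)$, this proves Theorem 4(a). ∎

## B Proof of Theorem 4(b)

Let $W=|\Omega_0|$, $t=\lceil W/\delta^2\rceil$ and $m=t^2$. For $z\in\mathbb T^{\Omega_0}$, put

$$P(z)=\prod_{y\in\Omega_0}\cos^{2m}(\pi z_y).$$

The Fourier coefficients of $P$ are nonnegative and supported on $\|\nu\|_\infty\le m$. Moreover,

$$\hat P(0)=\Big(\tbinom{2m}{m}4^{-m}\Big)^W\ge(2m+1)^{-W}.$$

Let $a=\sum_jg_j\circ\pi_j$, where all values of the $g_j$ are independent and uniform in $\mathbb T$. Then $\mathbb E\,e(a(\nu))$ equals 1 for balanced $\nu$, and 0 otherwise. Hence

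$$\mathbb E\,P(\theta-a)=\sum_{\nu\text{ balanced}}\hat P(\nu)\cos\big(2\pi\theta(\nu)\big).$$

By hypothesis, some coordinate of $\theta-a$ is always at distance at least $\delta$ from zero. The left side is therefore at most

$$(1-4\delta^2)^{2m}\le e^{-8Wt}<\tfrac12(2t^2+1)^{-W}\le\tfrac12\hat P(0).$$

So some balanced $\nu$ with $\|\nu\|_\infty\le m$ has $\cos(2\pi\theta(\nu))<1/2$, which means $\|\theta(\nu)\|>1/6$. This vector is supported on $\Omega_0$ and has

$$L\le Wm/2\le2W^3/\delta^4.$$

Theorem 4(a) now gives rate $c_1\eta\,\delta^{80}/W^{60}$. ∎
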